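# A SHORT PROOF OF THE GALLEGO–VAN RYZIN BOUNDS FOR MULTIPRODUCT DYNAMIC PRICING

Claude

*Autonomous unpublished manuscript*

A seller prices several products over a finite season. The products draw on shared stocks, and demand is a controlled Poisson process with a concave revenue rate and convex sets of allowable intensities. Gallego and van Ryzin (1997) bounded the optimal revenue by the value of a deterministic problem. They also showed that, when this problem has a solution with bounded prices and refused requests are simply lost, two policies built on the solution lose only a square-root term. We derive both policy guarantees, with the original constants, from one elementary count of refused requests. With the standard averaging proof of the upper bound, this gives a complete proof of about a page. The make-to-order guarantee is proved with the deterministic revenue in its denominator, as its authors intended. An example shows that it is false with the expression they printed for that revenue.

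*Subject classifications:* Transportation: yield management, pricing. Probability: point processes.

---

Much of network yield management rests on one fact: when sales volumes are large, little is lost by planning as though demand were certain. A carrier can compute a schedule of fares from mean demand, leave it unchanged all season, and still earn nearly as much as it would by reacting optimally to every booking.

Gallego and van Ryzin (1997), hereafter GvR, made this precise for two ways of managing the stock, using a separate argument for each. The two ways turn out to be one rule applied to different data. The analysis of that rule comes down to a question in which prices play no part: *how many* customers does it turn away?

## 1. MODEL DESCRIPTION

There are $m$ resources and $n$ products, and a sale of product $j$ consumes $a_{ij}$ units of resource $i$. For an airline, the resources are flight legs and the products are itineraries. Stocks cannot be replenished and are worthless after time $t$. Each demand rate may depend on the time and on all current prices.

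Both policies post the prices that would be optimal under deterministic demand. The *make-to-order* (MTO) policy serves customers from the common stock, first-come-first-served. The *make-to-stock* (MTS) policy divides the stock among the products in advance. Thus MTS is also first-come-first-served, in a network where every product has one private resource.

## 2. LITERATURE REVIEW

The single-product theory is due to Gallego and van Ryzin (1994). GvR obtain the multiproduct upper bound from Lagrangian duality in a function space. It is now standard to prove such bounds by averaging the decisions of a policy. Versions appear in Cooper (2002), Liu and van Ryzin (2008), and Gallego and Topaloglu (2019). Our proof of the upper bound is this known argument.

The closest antecedent of our lower bounds is GvR's analysis of MTO. They introduce a second system, which backlogs demand and pays a penalty for each unit of excess, and compare its revenue with that of MTO along each sample path. Lost revenue is also charged to excess demand by Talluri and van Ryzin (1998) and by Ferreira et al. (2018). Our count is what remains of this idea when the second system and the prices are removed. The moment estimate we use is classical. It follows from the bound of Scarf (1958) and Gallego (1992), and GvR state it in their section on overbooking. We prove it directly in one line.

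GvR's proofs treat a refused request as lost, with no effect on other demand. Ma et al. (2021) call this convention static substitution. Manchiraju et al. (2024) observe that the classical analysis implicitly takes demand to be separable across products, and they extend the asymptotic results to nonseparable demand. Section 6.2 returns to this point.

Under further regularity, policies that adjust their prices do better; see Atar and Reiman (2012), Jasin (2014), and Wang and Wang (2020). We do not study such policies.

## 3. OUTLINE AND OVERVIEW OF RESULTS

The main result of GvR consists of their Theorems 1–3, and we keep their numbering. Their overbooking variant is not treated. The entire proof is in Sections 4.4 and 5. Table I compares it with the shortest route to the same bounds that we know of, which is averaging followed by GvR's two policy arguments.

**Table I.** Ingredients of the Proofs

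| Result | Earlier route | This paper |
|---|---|---|
| Upper bound | Jensen's inequality | The same |
| MTS | Poisson order statistics, Wald's equation, Scarf–Gallego bound | Lemma 1 with the identity matrix |
| MTO | Backlogging system, pathwise revenue comparison, Scarf–Gallego bound | Lemma 1 with the matrix $A$ |

The saving lies wholly in the policy guarantees, where two arguments become one shorter argument that needs no new tool. Section 6 draws two further consequences from the lemma. Section 7 shows why the printed denominator of Theorem 3 must be corrected.

## 4. ASSUMPTIONS AND FORMULATIONS

### 4.1. Modeling Assumptions

We use a subset of GvR's assumptions. The matrix $A=[a_{ij}]$ and the stock vector $x$ have nonnegative integer entries, $A$ has no zero column, and $t<\infty$. Superscripts on vectors denote coordinates, and a prime denotes transposition.

At time $s$ the seller chooses an intensity vector $\lambda$ from a convex set $\Lambda(s)\subseteq\mathbb R^n_+$ containing $0$. The corresponding prices are $p(\lambda,s)\ge0$. The revenue rate

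$$r(\lambda,s)=\lambda'p(\lambda,s)$$

is bounded, and it is concave in $\lambda$. A product with zero intensity contributes no revenue, even if its price is infinite. All functions are jointly measurable.

### 4.2. The Stochastic Problem

A policy $\pi$ specifies a predictable intensity $\lambda_s\in\Lambda(s)$ for the vector $N_s$ of cumulative sales. By the definition of intensity (Brémaud 1981, Chapter II),

$$E\int_0^t h_s'\,dN_s=E\int_0^t h_s'\lambda_s\,ds\tag{1}$$

for every nonnegative predictable $h$. A deterministic intensity generates independent Poisson processes, one for each product.

Let $\mathcal U$ be the set of policies with $AN_t\le x$ almost surely, and put

$$J^\pi=E\int_0^t p(\lambda_s,s)'\,dN_s,\qquad J^*=\sup_{\pi\in\mathcal U}J^\pi .$$

### 4.3. The Deterministic Problem

A *plan* is a measurable function $\lambda(s)\in\Lambda(s)$ with $\int_0^tA\lambda(s)\,ds\le x$. Let $J^d$ be the supremum of $\int_0^t r(\lambda(s),s)\,ds$ over all plans.

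### 4.4. Comparison of the Two Problems

We use Jensen's inequality in the following form (Dudley 2002, Section 10.2). Let $X$ be an integrable random vector with values in a convex set $\Lambda\subseteq\mathbb R^n$, not necessarily closed. Then $EX\in\Lambda$, and $Ef(X)\le f(EX)$ for every bounded, measurable, concave $f$ on $\Lambda$.

**Theorem 1.** *Under the assumptions of Section 4.1, $J^*\le J^d$.*

**Proof.** Fix $\pi\in\mathcal U$ and let $\bar\lambda(s)=E\lambda_s$. By (1),

$$\int_0^tA\bar\lambda(s)\,ds=E[AN_t]\le x .$$

Since $A$ has no zero column, $\bar\lambda(s)$ is finite outside a null set of times, on which we redefine it to be $0$. Jensen's inequality shows that $\bar\lambda$ is a plan and, together with (1), that

$$J^\pi=\int_0^tE\,r(\lambda_s,s)\,ds\le\int_0^tr(\bar\lambda(s),s)\,ds\le J^d.\qquad\square$$

## 5. THE TWO HEURISTICS

The heuristics are defined from an optimal plan $\lambda_d$, so from now on we assume that one exists. We also exclude the trivial case $J^d=0$. Write

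$$p_d(s)=p(\lambda_d(s),s),\qquad \alpha^j=\int_0^t\lambda_d^j(s)\,ds,\qquad u^j=\sup\{p_d^j(s):\lambda_d^j(s)>0\}.$$

Suprema and maxima over empty sets are zero. Note that $A\alpha\le x$.

Both heuristics post the prices $p_d(s)$ throughout the season. Requests therefore arrive as independent Poisson processes with intensities $\lambda_d^j(s)$. As in GvR's proofs, a refused request is lost and does not affect other requests.

### 5.1. Counting Refusals

Let $B=[b_{ij}]$ be a nonnegative integer matrix with $n$ columns, and let $y$ be a nonnegative integer vector with one entry for each row. The rule $\mathrm{FCFS}(B,y)$ begins with stock $y$. It accepts a request for product $j$ if at least $b_{ij}$ units of every resource $i$ remain, and it then removes those units. Otherwise it refuses the request, and we *blame* the refusal on the lowest-numbered resource that was short.

**Lemma 1.** *The number $K_i$ of refusals blamed on resource $i$ satisfies*

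$$EK_i\le\frac12\Big(\sum_jb_{ij}^2\alpha^j\Big)^{1/2}+\Big(\sum_jb_{ij}\alpha^j-y^i\Big)^+ .$$

**Proof.** Let $D$ be the amount of resource $i$ asked for by all requests, accepted or not. It has mean $\mu=\sum_jb_{ij}\alpha^j$ and variance $\sigma^2=\sum_jb_{ij}^2\alpha^j$. The requests up to and including the first refusal blamed on $i$ ask for at least $y^i+1$ units, and each later refusal blamed on $i$ asks for at least one more. Hence

$$K_i\le(D-y^i)^+\le(D-\mu)^++(\mu-y^i)^+ .$$

Since $D-\mu$ has mean zero, $E(D-\mu)^+=\tfrac12E|D-\mu|\le\tfrac12\sigma$. $\square$

Now suppose the $u^j$ are finite, and let $J$ be the expected revenue of $\mathrm{FCFS}(B,y)$. By (1), the expected total value of all requests is $J^d$, so $J^d-J$ is the expected value of the refused ones. A request for product $j$ is almost surely worth at most $u^j$, and it can be blamed on $i$ only if $b_{ij}>0$. Therefore

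$$J^d-J\le L,\qquad\text{where } L=\sum_i\max\{u^j:b_{ij}>0\}\,EK_i .\tag{2}$$

Since $J\ge0$ and $0\le J^*\le J^d$ by Theorem 1, it follows that

$$J\ge\frac{J}{J^d}\,J^*\ge\Big(1-\frac{L}{J^d}\Big)J^* .\tag{3}$$

It remains only to choose $B$ and $y$.

### 5.2. The Make-to-Stock Policy

**MTS Policy.** Set aside the resources for $z^j=\lfloor\alpha^j\rfloor$ units of each product $j$, which is possible because $Az\le A\alpha\le x$. Post $p_d(s)$ and accept the first $z^j$ requests for product $j$.

**Theorem 2.** *If every $u^j$ is finite, then*

$$J^{\rm MTS}\ge\left(1-\frac{\sum_ju^j\big(\tfrac12\sqrt{\alpha^j}+1\big)}{J^d}\right)J^* .$$

GvR write the denominator as $\sum_j\bar p^j\alpha^j$, where $\bar p^j$ is the average price of product $j$ under the plan. That is, $\bar p^j\alpha^j=\int_0^tp_d^j\lambda_d^j\,ds$, so their sum equals $J^d$.

**Proof.** The policy is $\mathrm{FCFS}(I,z)$, with $I$ the identity matrix. Lemma 1 gives $EK_j\le\frac12\sqrt{\alpha^j}+1$. Apply (3). $\square$

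### 5.3. The Make-to-Order Policy

**MTO Policy.** Post $p_d(s)$ and accept every request that the remaining stock can fill.

Following GvR, put

$$S_i=\{j:a_{ij}>0\},\qquad\alpha(S_i)=\sum_{j\in S_i}\alpha^j,\qquad\bar v^i=\Big(\max_{j\in S_i}u^j\Big)\Big(\max_{j\in S_i}a_{ij}\Big).$$

**Theorem 3.** *If every $u^j$ is finite, then*

$$J^{\rm MTO}\ge\left(1-\frac{\sum_i\bar v^i\sqrt{\alpha(S_i)}}{2J^d}\right)J^* .$$

**Proof.** The policy is $\mathrm{FCFS}(A,x)$. Since $A\alpha\le x$, Lemma 1 gives $EK_i\le\frac12\big(\max_{j\in S_i}a_{ij}\big)\sqrt{\alpha(S_i)}$. Apply (3). $\square$

**Remark.** In place of $J^d$, GvR print $\sum_i\hat p^i\alpha(S_i)$, where $\hat p^i\alpha(S_i)=\sum_{j\in S_i}\bar p^j\alpha^j$, and they state that the two quantities are equal. This is so when each product uses a single resource. In general their sum counts the revenue of a product once for every resource it uses. Their argument establishes the bound as stated here, and Section 7 shows that the printed form is false.

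### 5.4. Asymptotic Optimality

Multiply the stocks and the demand function by an integer $k$, and mark the resulting quantities with a subscript $k$. The plans of the new problem are $k$ times those of the old, at the same prices. So $k\lambda_d$ is optimal, $\alpha$ and $J^d$ are multiplied by $k$, and the $u^j$ are unchanged. If the $u^j$ are finite, Theorems 2 and 3 give

$$J_k^{\rm MTS}\ge\big(1-O(k^{-1/2})\big)J_k^*,\qquad J_k^{\rm MTO}\ge\big(1-O(k^{-1/2})\big)J_k^* .$$

This completes the proof of GvR's main result.

## 6. TWO EXTENSIONS

Lemma 1 does not involve prices, so it can be reused with other estimates of what a refusal costs. Nothing above depends on this section.

### 6.1. Unbounded Prices

GvR note that their bounds are vacuous when some $u^j$ is infinite. Asymptotic optimality still holds in that case, although we obtain no rate.

**Proposition 1.** *Under the scaling of Section 5.4, the revenue $J_k$ of either heuristic satisfies $J_k/J_k^d\to1$, whether or not the $u^j$ are finite.*

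**Proof.** By Lemma 1, the expected total number of refusals is at most $C\sqrt k$ for some constant $C$. For any $c>0$, a refusal at price $p$ costs at most $c+(p-c)^+$. Summing the second term over all requests and using (1), we obtain

$$0\le\frac{J_k^d-J_k}{k}\le\frac{cC}{\sqrt k}+\sum_j\int_0^t\big(p_d^j(s)-c\big)^+\lambda_d^j(s)\,ds .$$

Take $c=k^{1/4}$. The first term tends to zero. So does the second, by dominated convergence, because $\sum_j\int_0^tp_d^j\lambda_d^j\,ds=J^d<\infty$. Finally, $J_k^d=kJ^d$. $\square$

### 6.2. Closing Products by Price

A policy in $\mathcal U$ does not refuse requests. It closes a product by bringing its intensity to zero. With separable demand the two mechanisms agree. With cross-price effects, the other prices must move if the other intensities are to stay on plan. The same count applies whenever this move is allowed and its cost is bounded.

For a set $F$ of products, let $\lambda_{d,F}(s)$ be $\lambda_d(s)$ with the coordinates in $F$ set to zero. For either heuristic, let $F_s$ be the set of products that it cannot supply just before time $s$.

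**Proposition 2.** *Suppose there are finite constants $w^j\ge0$ such that, for all $F$ and $s$, we have $\lambda_{d,F}(s)\in\Lambda(s)$ and*

$$r(\lambda_d(s),s)-r(\lambda_{d,F}(s),s)\le\sum_{j\in F}w^j\lambda_d^j(s).\tag{4}$$

*Then the policy $\pi$ with intensity $\lambda_s=\lambda_{d,F_s}(s)$ belongs to $\mathcal U$. It satisfies the bound of Theorem 2 or Theorem 3, respectively, with $w^j$ in place of $u^j$.*

When the $u^j$ are finite, (4) holds with $w^j=u^j$ provided that closing products never lowers the prices at which the others sell at their planned rates. It also holds, with every $w^j$ equal to the Lipschitz constant, if $r(\cdot,s)$ is Lipschitz in the $\ell_1$ norm uniformly in $s$.

**Proof.** The set $F_s$ is determined by the requests accepted before $s$. By (1), the accepted requests have intensity $\lambda_{d,F_s}(s)$, so they form the sales process of $\pi$. They use no more than the stock $x$, and hence $\pi\in\mathcal U$. By (1) and (4),

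$$J^d-J^\pi\le\sum_jw^j\,E\int_0^t\mathbf 1\{j\in F_s\}\,\lambda_d^j(s)\,ds .$$

By (1) again, the $j$th expectation is the expected number of refused requests for product $j$. Thus (2) holds for $J^\pi$ with $w^j$ in place of $u^j$, and the remaining steps are unchanged. $\square$

## 7. A NUMERICAL EXAMPLE

The following instance violates Theorem 3 as printed in GvR. Take $t=1$, $M=10^4$, two products and 101 resources. Product 1 uses one unit of the first resource, whose stock is 1. Product 2 uses one unit of each of the other 100 resources, whose stocks all equal $M$. Demand is stationary, separable and linear:

$$p^1=2-\lambda^1,\qquad p^2=\frac1M\Big(2-\frac{\lambda^2}{M}\Big),\qquad\Lambda=[0,2]\times[0,2M].$$

The revenue rate has its unique maximum at $(1,M)$, and this constant intensity is a plan. Hence $\alpha=(1,M)$, $p_d=(1,1/M)$ and $J^d=2$, whereas $\sum_i\hat p^i\alpha(S_i)=101$. The printed error term is

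$$\frac{\sum_i\bar v^i\sqrt{\alpha(S_i)}}{2\sum_i\hat p^i\alpha(S_i)}=\frac{1+100/\sqrt M}{2\cdot101}=\frac1{101}.$$

Since $J^*\le2$, the printed bound would give $J^*-J^{\rm MTO}\le2/101<0.02$.

Now treat product 2 exactly as MTO does, but offer product 1 at price $5/4$ until it sells. Demand is separable, so this defines a policy in $\mathcal U$. Comparing the revenues from product 1 gives

$$J^*-J^{\rm MTO}\ge\tfrac54\big(1-e^{-3/4}\big)-\big(1-e^{-1}\big)>0.027,$$

which contradicts the printed bound.

## 8. CONCLUSIONS

The Gallego–van Ryzin bounds rest on three elementary facts. With concave revenue and convex intensity sets, the average of a policy is a plan that earns at least as much. A resource is blamed for no more refusals than the excess of its demand over its stock. The mean excess of a random variable over its own mean is at most half its standard deviation.

The last two facts apply to any system of integer packing constraints, whether these describe physical stocks or limits chosen by the seller. This is why one lemma covers both heuristics.
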